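\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}

\title{When Can a Learner Overfit Its Augmentations?\\ Distribution Shift and the Algebra of the Augmentation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

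\begin{document}
\maketitle

\begin{abstract}
Information-theoretic bounds for data augmentation charge separately for the shift in the data distribution and for the information $I$ that the learner keeps about its $n$ sampled transformations. We ask whether a small shift already reduces the second cost. The answer depends on the augmentation group $\cG$ through the number $\kappa(\cG)=\inf_{\cH\le\cG}([\cG:\cH]+\log|\cH'|)$, where $\cH'$ is the commutator subgroup. For bounded losses and every augmentation law, we prove a generalization bound in which $36\kappa(\cG)I/n$ replaces the usual $\sqrt{I/n}$. Conversely, for every group, the best constant in this bound is at least of order $\kappa(\cG)^{1/5}$. The fast rate therefore holds exactly for the finite-by-abelian-by-finite groups. We also determine the worst-case generalization gap of every group, up to factors that depend only on the group, and find exactly three regimes. For translations combined with $q$ equally spaced rotations, the best constant is $\Theta(q)$. For any non-abelian connected Lie group, the square root cannot be improved, however small the shift and the group diameter are. The main tool is a quantitative Choquet--Deny theorem that is uniform over all random walks on the group.
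\end{abstract}

\section{Introduction}

Data augmentation trains a model on transformed copies of its examples. Only finitely many transformations can be used, so the model may fit the particular ones that were drawn. Bouyahia, LeBlanc and Marchand \cite{blm} study this effect when $n$ transformations are drawn from a law $\mu$ on a group $\cG$ and applied to each of $m$ examples. They bound the generalization gap by three terms. The first measures the shift $\KL(\cD\Vert\mu\circ\cD)$ between the data distribution and its augmented version. The second measures dependence on the examples. The third measures dependence on the transformations and has the form $\sqrt{I/n}$.

The first and third terms look related. If augmentation barely changes the data distribution, it should matter little which transformations were drawn. But the shift compares $\cD$ only with the \emph{average} of its transforms, and the individual transforms can be far from $\cD$. Let $\cD$ be uniform on $[0,1]$, and let $\mu$ choose between $z\mapsto z/2$ and $z\mapsto(z+1)/2$ with equal probability. The shift is zero. Yet a learner that predicts which half of the interval contains a point overfits by order $n^{-1/2}$, whatever $m$ is. This leads to our question.
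\begin{quote}
\emph{For which groups does a small distribution shift stop a learner from overfitting its augmentations, and by how much?}
\end{quote}

\textbf{Contributions.} We answer the question for every group, in terms of a number $\kappa(\cG)\in[1,\infty]$ that measures how far $\cG$ is from being abelian (Definition~\ref{def:kappa}).

We first show that a shift of $\delta$ in total variation forces the risk of every hypothesis to have variance at most $36\kappa(\cG)\delta$ under a random transformation (Theorem~\ref{th:gradient}). No assumption is made on the action or on $\mu$. This gives a generalization bound with augmentation term $36\kappa(\cG)I/n$ (Theorem~\ref{th:fast}).

We then prove an inverse theorem. If the bound holds with a constant $K$ in place of $36\kappa(\cG)$, then $\cG$ has a subgroup $\cH$ of index $O(K)$ with $\log|\cH'|=O(K^4\log^2(2K))$ (Theorem~\ref{th:inverse}). Thus the statistical constant and the algebraic one are polynomially equivalent, uniformly over all groups.

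Finally, we find the order of the worst-case gap as a function of the shift, the information budget, $m$ and $n$ (Theorem~\ref{th:three}). We apply these results to common augmentation groups (Corollary~\ref{cor:examples}). We also show that the finite-group bound in \cite[Corollary 5.2]{blm} is false even up to a constant factor, and we give a replacement (Proposition~\ref{prop:finite}).

\section{Related work}

\textbf{Theory of data augmentation.} Chen, Dobriban and Lee \cite{cdl} analyze augmentation under exact invariance, and under approximate invariance measured by comparing $\cD$ with each of its transforms. We study when a comparison with the mixture alone is enough. Tahmasebi, Weber and Jegelka \cite{twj} determine how many uniformly sampled transformations suffice for projection estimators. For arbitrary laws and algorithms, the best bounds we know are those of \cite{blm}, which build on \cite{xr,bzv}. Passing from a variance bound to a fast information-theoretic rate is standard; see, for example, \cite{gsz}. What is new in our upper bound is that the variance is controlled by the shift.

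\textbf{Choquet--Deny theorems.} On an abelian group, stationary distributions are invariant \cite{cd}. The countable groups with this property are classified in \cite{fhtv}, and the finitely generated ones are the virtually nilpotent groups. For Lie groups, see \cite{bf}. These results concern a shift that is exactly zero.

The closest work is that of Dantas and Doucha \cite{dd}. Their strong Choquet--Deny property concerns one bounded function that is approximately harmonic for a sequence of laws. They prove that a finitely generated group has this property if and only if it is virtually abelian. Among finitely generated groups, our condition $\kappa(\cG)<\infty$ selects the same class. Their property is qualitative and is shared by all finite groups. Our results give a rate, estimate its constant from both sides, and do not require finite generation.

\textbf{Gradient estimates.} Random walks on abelian groups \cite{kkrt}, and more generally conjugacy-invariant walks \cite{hhps}, have non-negative Bakry--\'Emery curvature. For such walks, an estimate like Theorem~\ref{th:gradient} follows from the reverse Poincar\'e inequality, so we do not claim its abelian case as new. Our proof for general laws uses no curvature. It combines the entropy increments of Kaimanovich and Vershik \cite{kv} with the exchangeability of excursions used by Diaconis and Freedman \cite{df}. Our lower bounds use walks stopped at a random time as almost stationary distributions, a classical device that is central in \cite{ss}.

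\textbf{Rewritable groups.} A group is rewritable if, for some $k$, any $k$ elements have two orderings with the same product. These are exactly the finite-by-abelian-by-finite groups \cite{clmr,blyth}, and \cite{ep} gives a quantitative version. This literature suggested our dividing line, and we borrow its use of cosets of centralizers. Lemma~\ref{lem:structure} follows an argument of P.~M.~Neumann \cite{pmn}. Lemma~\ref{lem:spread} includes a short proof of the part we need of Tointon's theorem that random walks measure index uniformly \cite{tointon}.

\section{Preliminaries}

\subsection{Notation}

Logarithms are natural, $H(\cdot)$ is entropy, and $[N]=\{1,\dots,N\}$. The letters $c$ and $C$ denote positive universal constants. We write $\asymp$ for equality up to such constants, and $\asymp_\cG$ when they may depend on $\cG$.

The group $\cG$ has identity $\id$ and carries a $\sigma$-algebra for which multiplication and singletons are measurable. This covers countable groups and Lie groups. We write $x^\cG$ for the conjugacy class of $x$, and $\cH'$ for the commutator subgroup of $\cH$. For a probability measure $\mu$ on $\cG$ and a bounded measurable function $u$ on $\cG$, put
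\[
P_\mu u(x)\eqdef\int u(xg)\,d\mu(g),\qquad \Var_\mu(u)\eqdef\Var_{G\sim\mu}\big(u(G)\big).
\]

\subsection{Two known results}

\begin{theorem}[\cite{xr}]\label{th:xr}
Let $S=(Z_1,\dots,Z_m)$ be i.i.d., let $\ell$ take values in $[0,1]$, and let $W$ be jointly distributed with $S$. Let $Z$ be a copy of $Z_1$ independent of $(S,W)$. Then
\[
\Big|\E\Big[\ell(W,Z)-\frac1m\sum_{i=1}^m\ell(W,Z_i)\Big]\Big|\le\sqrt{\frac{I(S;W)}{2m}}.
\]
\end{theorem}

\begin{theorem}[\cite{nvl}; see also \cite{gm}]\label{th:bfc}
If every conjugacy class of a group $\cH$ has at most $b$ elements, then $\log|\cH'|\le C\log^2(2b)$.
\end{theorem}

\section{Problem setup}

\subsection{Generalization gap under augmentation}

We use the model of \cite{blm} with bounded losses, and write $\mu$ for the law called $\cD_\cG$ there. A \emph{problem over $\cG$} consists of a measurable action of $\cG$ on a space $\cZ$, a distribution $\cD$ on $\cZ$, a law $\mu$ on $\cG$, a loss $\ell:\cW\times\cZ\to[0,1]$, sizes $m$ and $n$, and an algorithm $P_{W|S,E}$. The algorithm receives independent samples $S=(Z_i)\sim\cD^m$ and $E=(G_j)\sim\mu^n$. With $L_\cD(w)\eqdef\E_{Z\sim\cD}\,\ell(w,Z)$, its expected gap is
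\[
\gen\eqdef\E\Big[L_\cD(W)-\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\ell(W,G_jZ_i)\Big].
\]
Let $\mu\circ\cD$ be the law of $GZ$ for independent $G\sim\mu$ and $Z\sim\cD$. We measure the shift by
\[
s\eqdef\sqrt{\KL(\cD\Vert\mu\circ\cD)},\qquad \delta\eqdef\mathrm{TV}(\cD,\mu\circ\cD).
\]
Pinsker's inequality gives $\delta\le s/\sqrt2$. Under an information budget $I(S,E;W)\le J$, \cite[Theorem 5.1]{blm} yields
\begin{equation}\label{eq:source}
|\gen|\le\frac{s}{\sqrt2}+\sqrt{\frac J{2m}}+\sqrt{\frac J{2n}}.
\end{equation}
One may always take $J=\log|\cW|$.

\subsection{Stationarity and invariance}

The risk of $w$ on data transformed by $x\in\cG$ is
\[
u_w(x)\eqdef\E_{Z\sim\cD}\,\ell(w,xZ).
\]
If $\cD$ is invariant, then $u_w$ is constant. A small shift says only that $\cD$ is almost \emph{stationary}, meaning that $\mu\circ\cD$ is close to $\cD$. Since $P_\mu u_w(x)=\E\,\ell(w,xGZ)$, this makes $u_w$ almost harmonic:
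\begin{equation}\label{eq:harmonic}
|P_\mu u_w(x)-u_w(x)|\le\delta\qquad\text{for all }x\in\cG,\ w\in\cW.
\end{equation}
We need to know whether \eqref{eq:harmonic} forces $u_w(G)$ to concentrate. The following quantity decides this.

\begin{definition}\label{def:kappa}
The \emph{commutativity defect} of $\cG$ is
\[
\kappa(\cG)\eqdef\inf_{\cH\le\cG}\big([\cG:\cH]+\log|\cH'|\big)\in[1,\infty].
\]
\end{definition}

Abelian groups have $\kappa=1$, and finite groups have $\kappa\le1+\log|\cG|$. The groups with $\kappa<\infty$ are called \emph{finite-by-abelian-by-finite}.

\section{A fast-rate generalization bound for data augmentation}

\subsection{A small shift forces approximate invariance}

\begin{theorem}\label{th:gradient}
Let $\mu$ be any probability measure on $\cG$, let $u:\cG\to[0,1]$ be measurable, and let $\delta>0$. If $|P_\mu u-u|\le\delta$ everywhere, then
\[
\Var_\mu(u)\le36\,\kappa(\cG)\,\delta.
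\]
\end{theorem}
Appendix~\ref{pf:gradient} contains the proof.

\textbf{Remark 1 (the two parts of $\kappa$).} An almost harmonic function is an average of a bounded function over a walk of about $1/\delta$ steps. Its variance therefore measures how much the end of that walk remembers about the first step. Record how often each group element is used from each coset of $\cH$. These counts do not change when the excursions from the starting coset are permuted, so they forget the first step after about $[\cG:\cH]$ steps. The counts also determine the endpoint up to $|\cH'|$ possibilities. This leaves only $\log|\cH'|$ nats to be shared among all the steps.

\subsection{The generalization bound}

\begin{theorem}\label{th:fast}
If $\kappa(\cG)<\infty$, then every problem over $\cG$ satisfies
\begin{equation}\label{eq:fast}
|\gen|\le\underbrace{\sqrt{2\KL(\cD\Vert\mu\circ\cD)}}_{\text{shift}}
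+\underbrace{\sqrt{\frac{I(S;W\mid E)}{2m}}}_{\text{examples}}
+\underbrace{K\,\frac{I(E;W)}{n}}_{\text{transformations}}
\end{equation}
with $K=36\,\kappa(\cG)$.
\end{theorem}
Appendix~\ref{pf:fast} contains the proof.

\textbf{Remark 2 (comparison with \cite{blm}).} The two information terms in \eqref{eq:fast} add up to $I(S,E;W)$. Suppose that the budget is $J$ and the shift is $s\le\varepsilon$. To bring the last term down to $\varepsilon$, bound \eqref{eq:source} needs order $J/\varepsilon^2$ transformations, while \eqref{eq:fast} needs order $\kappa(\cG)J/\varepsilon$. Our bound is not smaller term by term, because it doubles the shift term and uses $I(S;W\mid E)\ge I(S;W)$.

The per-transformation bound in \cite[Theorem 5.2]{blm} does not give the fast rate either. On $\mathbb Z$ with steps $\pm1$, let $W$ be the majority sign of $E$. Then $I(G_j;W)\asymp1/n$, so that bound is still at least of order $n^{-1/2}$. Here \eqref{eq:fast} gives $\sqrt2\,s+O(1/n)$.

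\section{Characterizing augmentation groups by their generalization gap}

\subsection{An inverse theorem}

Let $K(\cG)\in[1,\infty]$ be the least $K\ge1$ for which \eqref{eq:fast} holds for all problems over $\cG$, with $K(\cG)=\infty$ if there is none.

\begin{theorem}\label{th:inverse}
If $K=K(\cG)$ is finite, then $\cG$ has a subgroup $\cH$ with
\[
[\cG:\cH]\le CK,\qquad\log|\cH'|\le CK^4\log^2(2K),
\]
and each element of $\cH$ has finitely many conjugates in $\cG$. Consequently, for every group,
\[
c\,\kappa(\cG)^{1/5}\le K(\cG)\le36\,\kappa(\cG).
\]
\end{theorem}
Appendix~\ref{pf:inverse} contains the proof. It shows that a group with large $\kappa$ contains a version of the example in the introduction: a set of transformations for which a long random product reveals its first factor.

\textbf{Remark 3 (converse to Theorem~\ref{th:gradient}).} If the variance estimate holds with a constant $K\ge1$ in place of $36\kappa(\cG)$, the proof of Theorem~\ref{th:fast} gives \eqref{eq:fast} with the same $K$. So the best constant in Theorem~\ref{th:gradient} is also polynomially equivalent to $\kappa(\cG)$. When $\kappa(\cG)=\infty$, no weaker dependence on $\delta$ holds either. The construction in Lemma~\ref{lem:overfit} then gives $\Var_\mu(u)\ge2/25$ with $\delta$ arbitrarily small.

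\subsection{Three regimes}

Let $\Gap_\cG(\varepsilon,J,m,n)$ be the supremum of $|\gen|$ over all problems over $\cG$ with sizes $m$ and $n$, shift $s\le\varepsilon$, and $I(S,E;W)\le J$.

\begin{theorem}\label{th:three}
Let $\cG$ be non-trivial, $0<\varepsilon\le1$ and $1\le J\le\min(m,n)$. Then
\[
\Gap_\cG(\varepsilon,J,m,n)\ \asymp_\cG\ \varepsilon+\sqrt{\frac Jm}+
\begin{cases}
0&\text{if $\cG$ is finite},\\[4pt]
\dfrac{J/n}{\log\big(e+J/(n\varepsilon)\big)}&\text{if $\cG$ is infinite and }\kappa(\cG)<\infty,\\[12pt]
\sqrt{J/n}&\text{if }\kappa(\cG)=\infty.
\end{cases}
\]
The constants in the lower bounds are universal. Those in the upper bounds are $O(|\cG|^2)$, $O(\kappa(\cG))$ and $O(1)$, respectively.
\end{theorem}
Appendix~\ref{pf:three} contains the proof.

\textbf{Remark 4 (zero shift and small shift differ).} Bound \eqref{eq:source} has the right order exactly when $\kappa(\cG)=\infty$. This includes the discrete Heisenberg group, on which a shift of exactly zero implies invariance under the support of $\mu$ \cite{fhtv}. For that group, the augmentation cost is absent at zero shift and has order $\sqrt{J/n}$ for every $\varepsilon>0$.

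\subsection{Applications}

\subsubsection{Common augmentation groups}

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item[(a)] Let $\cG=\mathbb Z^d\rtimes\mathcal F$ or $\mathbb R^d\rtimes\mathcal F$, where $\mathcal F$ is a finite subgroup of $GL_d(\mathbb Z)$ or $GL_d(\mathbb R)$, respectively. Then $K(\cG)\asymp|\mathcal F|$.
\item[(b)] The affine group of the prime field $\mathbb F_p$ has $K\asymp\log p$.
\item[(c)] The group of permutations of $d\ge2$ points has $cd\le K\le Cd\log d$.
\item[(d)] Every non-abelian connected Lie group has $\kappa=\infty$. For such a group, the lower bound $c\sqrt{J/n}$ in Theorem~\ref{th:three} holds even if $\mu$ must be supported in a prescribed neighborhood of $\id$.
\end{enumerate}
\end{corollary}
Appendix~\ref{pf:examples} contains the proof.

Parts (a) and (b) show that the linear dependence on each of $[\cG:\cH]$ and $\log|\cH'|$ in Theorem~\ref{th:fast} is optimal. Translations, flips and quarter turns of images have the fast rate with an absolute constant. With $q$ equally spaced rotation angles, the constant is $\Theta(q)$. With all angles, or with $SO(3)$, the fast rate is lost.

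In (d), the group acts on itself by left multiplication. For a right-invariant Riemannian distance, the group diameter $\Delta_\cG=\sup_z\E\,\mathrm{dist}(z,Gz)$ of \cite{blm} equals $\E\,\mathrm{dist}(\id,G)$, so it can be made arbitrarily small. A small diameter therefore does not restore the fast rate without further regularity assumptions.

\subsubsection{Finite hypothesis class and finite group}

For finite $\cW$ and $\cG$, \cite[Corollary 5.2]{blm} states a bound of order $s+\sqrt{\log|\cW|/m}+\sqrt{\log|\cG|/n}$. Its derivation uses $H(E)\le\log|\cG|$, although $H(E)$ can be as large as $n\log|\cG|$. The conclusion fails as well.

\begin{proposition}\label{prop:finite}
There is a sequence of problems with finite $\cG$ and $\cW$ along which $s$, $\log|\cW|/m$ and $\log|\cG|/n$ tend to $0$, while $\gen\to1/2$. On the other hand, every problem with finite $\cG$ and $\cW$ satisfies
\[
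|\gen|\le\sqrt2\,s+\sqrt{\frac{\log|\cW|}{2m}}+\frac{36(1+\log|\cG'|)\log|\cW|}{n}.
\]
\end{proposition}
Appendix~\ref{pf:finite} contains the proof.

\section{Conclusion}

A small distribution shift gives a fast rate in the number of transformations, for all augmentation laws at once, exactly when the group is finite-by-abelian-by-finite. The results concern bounded losses and the worst case over $\mu$. A particular law on a group with $\kappa=\infty$, such as Haar measure on $SO(3)$, can behave better. We have determined $K(\cG)$ up to universal factors for two families of groups, but only up to a polynomial in general. We do not know whether $K(\cG)$ and $\kappa(\cG)$ always agree up to logarithmic factors.

\appendix

\section{Technical Lemmas}

\subsection{A killed walk forgets its first step}

\begin{lemma}\label{lem:forget}
Let $0<\lambda<1$ and $R=\lambda\sum_{j\ge0}(1-\lambda)^jP_\mu^j$. For every measurable $f:\cG\to[-1,1]$,
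\[
\Var_\mu(Rf)\le18\,\kappa(\cG)\,\frac{\lambda}{1-\lambda}.
\]
\end{lemma}

\begin{proof}
Fix a subgroup $\cH$ with $q=[\cG:\cH]$ and $b=|\cH'|$ both finite. It is enough to prove the bound with $q+\log b$ in place of $\kappa(\cG)$.

\emph{Step 1: reduction to finite support.} We have
\[
\Var_\mu(Rf)=\sum_{i,j\ge0}\lambda^2(1-\lambda)^{i+j}\operatorname{Cov}_\mu(P_\mu^if,P_\mu^jf).
\]
Each covariance is the integral against $\mu^{\otimes(i+j+2)}$ of a function that is bounded by $2$ and does not depend on $\mu$. Replace $\mu$ by the empirical measure of $l$ independent draws from it. The expectation of each integral converges to its original value as $l\to\infty$, because the fraction of index tuples with a repetition tends to zero. By dominated convergence, it suffices to treat finitely supported $\mu$.

Let $A_1,A_2,\dots$ be i.i.d.\ symbols, equal to a stop symbol $\dagger$ with probability $\lambda$ and to $g$ with probability $(1-\lambda)\mu(g)$. Let $T$ be the number of symbols before the first $\dagger$, and put $X=A_1\cdots A_T$. Then $\E[f(X)\mid A_1=g]=Rf(g)$. Define $\psi(g)=Rf(g)-\int Rf\,d\mu$ and $\psi(\dagger)=0$. Then $\E\,\psi(A_1)=0$ and
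\begin{equation}\label{eq:sigma}
\sigma^2\eqdef\E\,\psi(A_1)^2=(1-\lambda)\Var_\mu(Rf)=\E[\psi(A_1)f(X)].
\end{equation}

\emph{Step 2: transition counts nearly determine $X$.} The group acts on the $q$ right cosets of $\cH$ by right multiplication. For a starting coset $y$, put $Y_j=yA_1\cdots A_j$. Let $M_y$ be the array
\[
M_y(y',g)=\#\{1\le j\le T:\ Y_{j-1}=y',\ A_j=g\}.
\]
This array determines $Y_T$, since arrivals minus departures at $y'$ equal $\mathbf 1\{y'=Y_T\}-\mathbf 1\{y'=y\}$. Choose a representative $\rho(y')$ of each coset. Then
\[
\rho(y)\,X\,\rho(Y_T)^{-1}=\prod_{j=1}^T\rho(Y_{j-1})\,A_j\,\rho(Y_{j-1}A_j)^{-1}.
\]
Every factor lies in $\cH$, so $M_y$ determines the product modulo $\cH'$. Hence $h(y)\eqdef H(X\mid M_y)\le\log b$.

Given $A_1=g$, the pair $(X,M_y)$ is distributed as $(gX,\ \mathbf 1_{(y,g)}+M_{yg})$. Given $A_1=\dagger$, it is constant. Therefore
\[
I(A_1;X\mid M_y)=h(y)-(1-\lambda)\sum_g\mu(g)\,h(yg).
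\]
Each $g$ permutes the cosets, so the average of the right side over $y$ is $\lambda$ times the average of $h$. We may thus fix a coset $y$ with $I(A_1;X\mid M_y)\le\lambda\log b$. Put $\phi=\E[f(X)\mid M_y]\in[-1,1]$. By the Cauchy--Schwarz and Pinsker inequalities,
\begin{equation}\label{eq:entropy}
\E\big[\psi(A_1)(f(X)-\phi)\big]\le\sigma\,\big\|\E[f(X)\mid M_y,A_1]-\phi\big\|_2\le\sigma\sqrt{2\lambda\log b}.
\end{equation}

\emph{Step 3: the counts forget $A_1$.} Divide the walk into trials. A trial starts at $y$ and succeeds when it first returns to $y$. It fails if $\dagger$ occurs before that. Without killing, the walk on cosets is doubly stochastic. The communicating class of $y$ is therefore closed and has uniform stationary law, so the return time $\zeta$ satisfies $\E\zeta\le q$ by Kac's formula. The failure probability $p\in(0,1)$ satisfies
\[
p=1-\E(1-\lambda)^\zeta\le\lambda q.
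\]

Let $U$ be the number of successes before the first failure, so that $\Prob(U=r)=p(1-p)^r$. Let $\psi_i$ be the value of $\psi$ at the first symbol of trial $i$. By Cauchy--Schwarz and $\E\psi_1=0$,
\[
\E\big[|\psi_1|\,\mathbf 1_{U=0}\big]\le\sigma\sqrt p,\qquad
\big|\E[\psi_1\mid U\ge1]\big|\le\frac{\sigma\sqrt p}{1-p},\qquad
\E[\psi_1^2\mid U\ge1]\le\frac{\sigma^2}{1-p}.
\]
Given $U=r\ge1$, the first $r$ trials are i.i.d.\ with the law of a trial conditioned on success, and they are independent of the failed trial. Permuting them does not change $M_y$. Hence
\[
\E[\psi_1\phi\mid U=r]=\E\Big[\frac\phi r\sum_{i=1}^r\psi_i\ \Big|\ U=r\Big]\le\frac{\sigma\sqrt p}{1-p}+\frac{\sigma}{\sqrt{r(1-p)}}.
\]
The function $x\mapsto e^{-px}x^{-1/2}$ is convex, so
\[
\sum_{r\ge1}\frac{(1-p)^{r-1/2}}{\sqrt r}\le\sum_{r\ge1}\frac{e^{-p(r-1/2)}}{\sqrt{r-1/2}}\le\int_0^\infty\frac{e^{-px}}{\sqrt x}\,dx=\sqrt{\frac\pi p}.
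\]
Summing over the values of $U$ gives
\begin{equation}\label{eq:excursion}
\E[\psi(A_1)\phi]\le(2+\sqrt\pi)\,\sigma\sqrt p\le4\sigma\sqrt{\lambda q}.
\end{equation}

By \eqref{eq:sigma}, \eqref{eq:entropy} and \eqref{eq:excursion}, we have $\sigma\le\sqrt\lambda\,(4\sqrt q+\sqrt{2\log b})$. Cauchy--Schwarz gives $\sigma^2\le18\lambda(q+\log b)$, which is the claim.
\end{proof}

\subsection{Products that reveal their first factor}

For elements $x_1,\dots,x_N$ and a word $\mathbf a=(a_1,\dots,a_j)$ over $[N]$, write $x_{\mathbf a}=x_{a_1}\cdots x_{a_j}$. A word is \emph{injective} if no letter repeats.

\begin{definition}
An \emph{$(N,k,\eta)$-code} in $\cG$ consists of distinct elements $x_1,\dots,x_N\ne\id$ and a map $F:\cG\to[N]$, constant outside a finite set, with the following property. For each $1\le j\le k$, a uniform word $\mathbf a\in[N]^j$ satisfies $\Prob(F(x_{\mathbf a})\ne a_1)\le\eta$.
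\end{definition}

A code in a subgroup extends to a code in the whole group.

\begin{lemma}\label{lem:code}
Let $\Gamma$ be a countable group or a connected Lie group, $\nu$ a probability measure on $\Gamma$, and $B\subseteq\Gamma$ a measurable set. Assume that:
\begin{enumerate}
\item[(i)] $\nu(gB)\le\alpha$ for all $g\in\Gamma$;
\item[(ii)] $\nu$ gives mass at most $\beta$ to every point, and to every right coset of the centralizer of any element outside $B$.
\end{enumerate}
If $N,k\ge2$ and $\eta\eqdef k^2/N+k\alpha+3kN^k\beta<1$, then $\Gamma$ has an $(N,k,\eta)$-code. Its elements can be taken in any given set of full $\nu$-measure.
\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_N$ independently from $\nu$. If $z$ is the product of an injective word of length between $1$ and $k$, choose one such word and let $F(z)$ be its first letter. Otherwise put $F(z)=1$.

Call $\mathbf a\in[N]^k$ \emph{bad} in either of two cases:
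\begin{itemize}
\item $\mathbf a$ is not injective;
\item $x_{\mathbf a'}=x_{\mathbf b}$ for a non-empty prefix $\mathbf a'$ of $\mathbf a$ and a non-empty injective word $\mathbf b$ of length at most $k$ with $b_1\ne a_1$.
\end{itemize}
If $\mathbf a$ is not bad, then $F$ is correct on every non-empty prefix of $\mathbf a$. The fraction of non-injective words is at most $k^2/N$.

Fix an injective $\mathbf a$. Let $\Omega$ be the event that no non-empty prefix of $\mathbf a$ has its product in $B$. For each prefix, condition on all factors but the last and apply (i). This gives $\Prob(\Omega^c)\le k\alpha$.

Now fix $\mathbf a'$ and $\mathbf b$ as above, and condition on all the elements except $x=x_{b_1}$. Then $x_{\mathbf b}=xh$ for a fixed $h$. If $b_1$ does not occur in $\mathbf a'$, the equation $x_{\mathbf a'}=x_{\mathbf b}$ has one solution $x$. Otherwise $x_{\mathbf a'}=gxg'$ with $g$ and $g'$ fixed. Since $b_1\ne a_1$, the element $g$ is the product of a non-empty prefix of $\mathbf a$. The equation becomes
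\[
x^{-1}gx=hg'^{-1}.
\]
Its solution set is empty or a right coset of the centralizer of $g$, and $\Omega$ can occur only if $g\notin B$. In both cases, (ii) gives $\Prob(\Omega\cap\{x_{\mathbf a'}=x_{\mathbf b}\})\le\beta$. There are at most $2kN^k$ pairs $(\mathbf a',\mathbf b)$.

Finally, $\id,x_1,\dots,x_N$ fail to be distinct with probability at most $N^2\beta\le kN^k\beta$. So the fraction of bad words plus the indicator of this failure has expectation at most $\eta$. Some realization makes the sum at most $\eta<1$, and that realization is a code.
\end{proof}

Call a set $\Theta\subseteq\cG$ \emph{$\rho$-separated} if $|(x^{-1}y)^\cG|>\rho$ for all distinct $x,y\in\Theta$.

\begin{lemma}\label{lem:spread}
Let $q,r,N,k\ge2$ be integers with $\eta\eqdef k^2/N+k/q+6kN^k/r<1$. If $\cG$ contains an $r^2$-separated set $\Theta$ of size $q$, then it has an $(N,k,\eta)$-code.
\end{lemma}

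\begin{proof}
Let $\Gamma$ be the subgroup generated by $\Theta$ and by finitely many conjugating elements that witness the separation. Then $\Theta$ is $r^2$-separated in $\Gamma$, and in particular $|\Gamma|>r$. Put $B=\{x\in\Gamma:|x^\Gamma|\le r\}$. Class size is submultiplicative and invariant under inversion. Hence each translate $gB$ contains at most one point of $\Theta$.

Let $\Sigma$ be a finite symmetric generating set of $\Gamma$. Consider the walk from $\id$ that stays put with probability $1/2$ and otherwise multiplies on the right by a uniform element of $\Sigma$. Let $Y$ be its position after $j$ steps. We claim that, for large $j$, the law of $Y$ gives mass at most $2/r$ to each right coset of each subgroup $\Lambda\le\Gamma$ of index greater than $r$.

The transition operator $Q$ on $\ell^2(\Lambda\backslash\Gamma)$ is self-adjoint with spectrum in $[0,1]$. The law of the coset $\Lambda Y$ is $f=Q^j\mathbf 1_{\{\Lambda\}}$, so
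\[
\frac1{4|\Sigma|}\sum_{y}\sum_{g\in\Sigma}\big(f(y)-f(yg)\big)^2=\langle f,(I-Q)f\rangle\le\max_{0\le t\le1}t^{2j}(1-t)\le\frac1{2j}.
\]
Thus $f$ changes by at most $\sqrt{2|\Sigma|/j}$ along each edge of the coset graph. This graph is connected and has more than $r$ vertices, so each vertex $y$ has at least $r$ vertices within distance $r$. As $f$ sums to $1$, we get $f(y)\le1/r+r\sqrt{2|\Sigma|/j}$. Any $j\ge2|\Sigma|r^4$ proves the claim.

Let $\nu$ be the law of $YV$, where $V$ is uniform on $\Theta$ and independent of $Y$. Conditioning on $Y$ gives hypothesis (i) of Lemma~\ref{lem:code} with $\alpha=1/q$. The trivial subgroup and the centralizers of elements outside $B$ have index greater than $r$. Conditioning on $V$ therefore gives (ii) with $\beta=2/r$.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $\rho\ge1$. If $\cG$ has no $\rho$-separated set of size $q$, then it has a subgroup $\cH$ of index less than $q$ such that $|h^\cG|\le\rho^{2q}$ for all $h\in\cH$.
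\end{lemma}

\begin{proof}
Let $\cH$ be generated by the symmetric set $B=\{x:|x^\cG|\le\rho\}$. Representatives of distinct left cosets of $\cH$ are $\rho$-separated, so the index is less than $q$. Let $h=b_1\cdots b_l$ be a shortest expression of $h\in\cH$ with all $b_i\in B$. Its prefixes of even length are $\rho$-separated, since otherwise the expression could be shortened. Hence $l<2q$, and $|h^\cG|\le\rho^l\le\rho^{2q}$.
\end{proof}

\subsection{From codes to learning problems}

If $W$ is a function of $E$, then $I(S;W\mid E)=0$, $I(S,E;W)=H(W)$, and
\begin{equation}\label{eq:onlyE}
\gen=\frac1n\sum_{j=1}^n\E\big[u_W(\id)-u_W(G_j)\big]\qquad\text{for every }m.
\end{equation}

\begin{lemma}\label{lem:words}
Let $x_1,\dots,x_N\in\cG$, $\tau>0$ and $0<\theta\le1/2$, and let $\cG$ act on itself by left multiplication. Let $\mu$ choose $\id$ with probability $1-\theta$, and otherwise $x_a$ for a uniform $a\in[N]$. Put $\lambda=3/(3+\tau)$, and let $T$ have the negative binomial law
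\[
\pi_j=\Prob(T=j)=\binom{j+2}{2}\lambda^3(1-\lambda)^j,\qquad j\ge0,
\]
which has mean $\tau$. Let $\cD$ be the law of the product of a uniform word of length $T$. Then $s\le6\theta/\tau$.
\end{lemma}

\begin{proof}
Put $\pi_{-1}=0$. The distribution $\mu\circ\cD$ has the same form as $\cD$, with length law $\pi'_j=(1-\theta)\pi_j+\theta\pi_{j-1}\ge\pi_j/2$. By data processing and $\KL\le\chi^2$,
\[
s^2\le\sum_{j\ge0}\frac{(\pi_j-\pi'_j)^2}{\pi'_j}\le2\theta^2\sum_{j\ge0}\frac{(\pi_{j-1}-\pi_j)^2}{\pi_j}=2\theta^2\Var\Big(\frac{\pi_{T-1}}{\pi_T}\Big).
\]
Since $\pi_{j-1}/\pi_j=(1-\lambda)^{-1}\big(1-\frac2{j+2}\big)$, the last variance is at most
\[
\frac4{(1-\lambda)^2}\,\E\,\frac1{(T+1)(T+2)}=\frac{2\lambda^2}{(1-\lambda)^2}=\frac{18}{\tau^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moment}
Let $Y$ be a sum of independent centered random variables with values in $[-1,1]$, and let $V=\Var(Y)>0$. Then $\E|Y|\ge\sqrt{V/(3+1/V)}$.
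\end{lemma}

\begin{proof}
We have $\E Y^4\le V+3V^2$, and H\"older's inequality gives $V^3\le(\E|Y|)^2\,\E Y^4$.
\end{proof}

\begin{lemma}\label{lem:overfit}
Let $d\ge1$ be an integer. Suppose that $\cG$ has an $(N,k,\frac1{20d})$-code with $N$ divisible by $2d$. For all $m$ and all $n\ge d$, there is a problem over $\cG$ in which $|\cW|=2^d$, $W$ is a function of $E$, and
\[
s\le\frac{60d}{k},\qquad\gen\ge\frac1{14}\sqrt{\frac dn}-s.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:words} to the elements of the code, with $\theta=1/2$ and $\tau=k/(20d)$. Then $s\le60d/k$.

Let $\gamma$ map $[N]$ onto the $2d$ signed standard basis vectors of $\mathbb R^d$, taking each value equally often. Put $\cW=\{\pm1\}^d$ and $\ell(w,z)=\frac12\big(1-\langle w,\gamma(F(z))\rangle\big)$. Then
\[
u_w(g)=\tfrac12\big(1-\langle w,\phi(g)\rangle\big),\qquad\text{where }\phi(g)=\E\,\gamma(F(gZ))\in[-1,1]^d.
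\]
Let $A$ be a uniform letter independent of $Z$. Then $x_AZ$ is the product of a uniform word of length $T+1$, so
\[
\Prob\big(F(x_AZ)\ne A\big)\le\frac1{20d}+\Prob(T\ge k)\le\frac1{10d}.
\]
For each coordinate $i$, this gives $\E[\gamma_i(A)\phi_i(x_A)]\ge\frac1d-\frac2{10d}=\frac4{5d}$.

Consider the function equal to $\gamma_i(a)$ at $x_a$ and to $0$ at $\id$. Under $\mu$, it has mean $0$, variance $\frac1{2d}$, and covariance at least $\frac2{5d}$ with $\phi_i$. By Cauchy--Schwarz, the function $\xi_i=\frac12(\phi_i-\int\phi_i\,d\mu)$ satisfies $\Var_\mu(\xi_i)\ge\frac2{25d}$. Also $|\xi_i|\le1$.

Let $W_i$ be the sign of $\sum_j\xi_i(G_j)$, with ties resolved as $+1$. We have $\int u_w\,d\mu-u_w(g)=\langle w,\xi(g)\rangle$. Hence \eqref{eq:onlyE} and \eqref{eq:harmonic} give
\[
\gen\ge\frac1n\sum_{i=1}^d\E\Big|\sum_{j=1}^n\xi_i(G_j)\Big|-\delta.
\]
Each inner sum has variance $V\ge\frac{2n}{25d}\ge\frac2{25}$. By Lemma~\ref{lem:moment}, its expected absolute value is at least $\sqrt{V/15.5}\ge\frac1{14}\sqrt{n/d}$. Since $\delta\le s$, the claim follows.
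\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:gradient}}\label{pf:gradient}

\begin{proof}
Choose $\lambda$ with $\lambda/(1-\lambda)=2\delta$. Put $v=u-\frac12$ and
\[
f=\frac1\lambda\big(v-(1-\lambda)P_\mu v\big)=v+\frac{v-P_\mu v}{2\delta}.
\]
Then $|f|\le1$, and the series defining $R$ telescopes to give $Rf=v$. By Lemma~\ref{lem:forget}, $\Var_\mu(u)=\Var_\mu(Rf)\le36\kappa(\cG)\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fast}}\label{pf:fast}

\begin{proof}
Write $\gen=\Delta_1+\Delta_2+\Delta_3$, where
\begin{align*}
\Delta_1&=\E\big[u_W(\id)-P_\mu u_W(\id)\big],\\
\Delta_2&=\E\Big[P_\mu u_W(\id)-\frac1n\sum_ju_W(G_j)\Big],\\
\Delta_3&=\E\Big[\frac1n\sum_ju_W(G_j)-\frac1{mn}\sum_{i,j}\ell(W,G_jZ_i)\Big].
\end{align*}
By \eqref{eq:harmonic}, $|\Delta_1|\le\delta$.

Given $E$, the sample $S$ still has law $\cD^m$. Apply Theorem~\ref{th:xr} conditionally on $E$ to the loss $\frac1n\sum_j\ell(w,G_jz)$, and then use Jensen's inequality. This gives $|\Delta_3|\le\sqrt{I(S;W\mid E)/(2m)}$.

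For fixed $w$, the variable $\xi_w=P_\mu u_w(\id)-u_w(G)$ is centered and lies in $[-1,1]$. By \eqref{eq:harmonic} and Theorem~\ref{th:gradient}, its variance is at most $K\delta$ with $K=36\kappa(\cG)$. For $\delta=0$, this follows by taking a limit. Expanding the exponential gives, for $\beta>0$,
\[
\log\E\,e^{\pm\beta\xi_w}\le K\delta\,(e^\beta-1-\beta).
\]
Apply the Donsker--Varadhan inequality to $P_{E,W}$ and $P_E\otimes P_W$. Under the product measure, the $G_j$ are independent given $W$, so
\begin{equation}\label{eq:bennett}
|\Delta_2|\le\frac1\beta\Big(\frac{I(E;W)}n+K\delta\,(e^\beta-1-\beta)\Big).
\end{equation}
Take $\beta=1/K\le1$, so that $e^\beta-1-\beta\le\beta^2$. Then $|\Delta_2|\le K\,I(E;W)/n+\delta$. Add the three estimates and use $2\delta\le\sqrt2\,s$.
\end{proof}

\subsection{Proof of Theorem \ref{th:inverse}}\label{pf:inverse}

\begin{proof}
Let $K=K(\cG)<\infty$ and $C_0=120000$.

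\emph{Claim 1. If $\cG$ has an $(N,k,\frac1{20})$-code with $N$ even, then $k\le C_0K$.}

Apply \eqref{eq:fast} to the problem of Lemma~\ref{lem:overfit} with $d=1$. For every $n$,
\[
\frac1{14\sqrt n}\le(1+\sqrt2)\frac{60}k+\frac{K\log2}n\le\frac{145}k+\frac Kn.
\]
For $n=\lceil(28K)^2\rceil$, the last term is at most $1/(28\sqrt n)$, and $\sqrt n\le29K$. Hence $k\le145\cdot28\cdot29K\le C_0K$.

\emph{Claim 2. If $k\ge2$ and $\cG$ contains an $(8k)^{7k}$-separated set of size $60k$, then $k\le C_0K$.}

Take $N=60k^2$, $q=60k$ and $r=360kN^k$. Then $r^2\le(8k)^{4k+6}\le(8k)^{7k}$. Lemma~\ref{lem:spread} gives an $(N,k,\frac1{20})$-code, and Claim~1 applies.

Now put $k=\lfloor C_0K\rfloor+1$. By Claim~2 and Lemma~\ref{lem:structure}, there is a subgroup $\cH$ of index less than $60k$ whose elements each have at most $(8k)^{840k^2}$ conjugates in $\cG$. Theorem~\ref{th:bfc} gives $\log|\cH'|\le CK^4\log^2(2K)$. It follows that $\kappa(\cG)\le CK^5$. The inequality $K(\cG)\le36\kappa(\cG)$ is Theorem~\ref{th:fast}.
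\end{proof}

\subsection{Proof of Theorem \ref{th:three}}\label{pf:three}

Put $t=J/n\le1$ and $d=\lfloor J\rfloor\ge J/2$.

\begin{proof}[Proof of the upper bounds]
We use the decomposition in Appendix~\ref{pf:fast}. For every group, $|\Delta_1|\le\delta\le\varepsilon$ and $|\Delta_3|\le\sqrt{J/(2m)}$.

\emph{Arbitrary groups.} Theorem~\ref{th:xr}, applied to the sample $E$ and the loss $u_w$, gives $|\Delta_2|\le\sqrt{t/2}$.

\emph{Groups with $\kappa=\kappa(\cG)<\infty$.} Take $\beta=\log(e+t/\varepsilon)\ge1$ in \eqref{eq:bennett}. Then
\[
|\Delta_2|\le\frac{t+36\kappa(e\varepsilon+t)}{\beta}\le98\kappa\varepsilon+\frac{37\kappa t}{\log(e+t/\varepsilon)}.
\]

\emph{Finite groups.} Fix $w$ and $g$ with $u_w(g)\ne u_w(\id)$. Let $v=\pm\big(u_w-\frac12(u_w(g)+u_w(\id))\big)$, with the sign chosen so that $v(\id)<0<v(g)$, and put $A=\{v>0\}$. The matrix $P(x,y)=\mu(x^{-1}y)$ is doubly stochastic, so
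\[
|\cG|\,\delta\ge\sum_{x\in A}(v-Pv)(x)=\sum_{x\notin A,\,y\in A}P(x,y)v(y)-\sum_{x\in A,\,y\notin A}P(x,y)v(y)\ge\mu(g)\,v(g).
\]
Thus $\mu(g)\sup_w|u_w(g)-u_w(\id)|\le2|\cG|\delta$ for every $g$. Summing over $g$ gives $|\Delta_1+\Delta_2|\le2|\cG|^2\delta$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
It suffices to obtain each summand from a separate problem.

\emph{The term $\varepsilon$.} Use Lemma~\ref{lem:words} with one element $x_1\ne\id$, $\tau=1/3$ and $\theta=\varepsilon/18$. Then $s\le\varepsilon$ and $\Prob(Z=\id)\ge\Prob(T=0)\ge2/3$. Take a single hypothesis with loss $\mathbf 1\{z=\id\}$. Then $u(\id)\ge2/3$ and $u(x_1)\le1/3$, so \eqref{eq:onlyE} gives $\gen\ge\varepsilon/54$.

\emph{The term $\sqrt{J/m}$.} Let $\cG$ act trivially, and let $Z$ be a uniform signed basis vector of $\mathbb R^d$. Take $\cW=\{\pm1\}^d$ and $\ell(w,z)=\frac12(1-\langle w,z\rangle)$, and let $W$ be the coordinatewise sign of $\sum_iZ_i$. Then $s=0$ and $I(S,E;W)\le d\log2\le J$. Lemma~\ref{lem:moment} with $V=m/d\ge1$ gives $\gen\ge\frac14\sqrt{d/m}$.

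\emph{Groups with $\kappa(\cG)=\infty$.} By Lemma~\ref{lem:structure} and Theorem~\ref{th:bfc}, the group has $\rho$-separated sets of every finite size, for every $\rho$. Given $k\ge2$, choose a large multiple $N$ of $2d$, and then large $q$ and $r$. Lemma~\ref{lem:spread} gives an $(N,k,\frac1{20d})$-code. Letting $k\to\infty$ in Lemma~\ref{lem:overfit} shows that $\Gap_\cG\ge\frac1{14}\sqrt{d/n}$.

\emph{Infinite groups.} If $t\le\varepsilon$, the last summand is at most $\varepsilon$ and there is nothing to prove. Assume $t>\varepsilon$, and set
\[
p=\frac{\varepsilon}{12J},\qquad\omega=\frac{np}2=\frac{\varepsilon}{24t},\qquad\Lambda=\log\frac e\omega,\qquad l=\Big\lfloor\frac{J}{\omega\Lambda}\Big\rfloor.
\]
Here $\omega<1/24$, $\Lambda>4$ and $\omega\Lambda\le1$. Hence $J/(2\Lambda)\le l\omega\le J/\Lambda$, and $lp=2l\omega/n<1$.

For each $N$, there are elements $x_1,\dots,x_N$ such that injective words with different letter sets have different products. Here the empty word is allowed. To see this, draw the $x_a$ independently and uniformly from a finite set $\Phi\subset\cG$. In each of the finitely many forbidden equations, some $x_a$ occurs exactly once. So each equation holds with probability at most $1/|\Phi|$, and a large $\Phi$ suffices. In particular, $\id,x_1,\dots,x_N$ are distinct.

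Let $\mathrm{set}(z)$ be the letter set of an injective word with product $z$, or $\emptyset$ if there is no such word. Use Lemma~\ref{lem:words} with $\theta=1/2$ and $\tau=3/\varepsilon$, so that $s\le\varepsilon$ and $p\tau=1/(4J)$. Choose disjoint blocks $B_1,\dots,B_l\subset[N]$ of size $\lfloor pN\rfloor$. For $w\subseteq[l]$, put
\[
B_w=\bigcup_{i\in w}B_i,\qquad\ell(w,z)=\mathbf 1\{\mathrm{set}(z)\cap B_w=\emptyset\}.
\]
Let $W$ be the set of indices $i$ such that $E$ contains some $x_a$ with $a\in B_i$. Each index belongs to $W$ with probability at most $\omega$. Subadditivity of entropy gives $H(W)\le l\omega\log(e/\omega)\le J$.

Let $N\to\infty$ with everything else fixed. A given letter followed by a uniform word of length $T$ is non-injective with probability at most $\E(T+1)^2/N=o(1)$. Hence, uniformly in $w$ and $a$,
\[
u_w(\id)\ge1-|w|p\tau-o(1),\qquad u_w(x_a)=u_w(\id)\,\mathbf 1\{a\notin B_w\}+o(1).
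\]
Let $Y$ count the indices $j$ for which $G_j=x_a$ with $a$ in some block. Then $|W|\le Y$, and $Y$ is binomial. Its mean is at most $l\omega\le J$ and tends to $l\omega$. Thus $\E Y^2\le(1+J)\E Y\le2J\,\E Y$. By \eqref{eq:onlyE},
\[
\gen\ge\frac1n\,\E\Big[Y\Big(1-\frac Y{4J}\Big)\Big]-o(1)\ge\frac{l\omega}{2n}-o(1)\ge\frac t{4\Lambda}-o(1).
\]
Finally, $\Lambda=\log(24et/\varepsilon)\le5\log(e+t/\varepsilon)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:examples}}\label{pf:examples}

\begin{proof}
(a) The translations form an abelian subgroup of index $|\mathcal F|$, so $K\le36|\mathcal F|$. An element $(v,f)$ with $f\ne I$ has the infinitely many conjugates $(v+(I-f)v',f)$. The subgroup in Theorem~\ref{th:inverse} therefore consists of translations, and $|\mathcal F|\le CK$.

(b) Commutators are translations, so $\kappa\le1+\log p$. For the lower bound, suppose that $N\ge2$ and $N^k<p$, and consider the maps $x_a(z)=Nz+(a-1)$ for $a\in[N]$. For $j\le k$,
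\[
x_{a_1}\circ\cdots\circ x_{a_j}(0)=\sum_{i=1}^j(a_i-1)N^{i-1}\in\{0,\dots,p-1\}.
\]
The residue of this integer modulo $N$ reveals $a_1$, so these maps form an $(N,k,0)$-code. For odd $p$, take $N=2$ and $k=\lfloor\log_2p\rfloor$, and apply Claim~1 of Appendix~\ref{pf:inverse}. For $p=2$, use $K\ge1$.

(c) The upper bound follows from $\kappa\le1+\log d!$. Choose a prime $p\in(d/2,d]$. The quotient of two distinct powers of a $p$-cycle is a $p$-cycle, which has at least $(p-1)!$ conjugates. For $k=\lfloor d/120\rfloor$ and large $d$, we have $60k\le p$ and $(8k)^{7k}<(p-1)!$. Claim~2 of Appendix~\ref{pf:inverse} gives $K\ge cd$. For bounded $d$, use $K\ge1$.

(d) A subgroup of finite index contains a normal subgroup of finite index. The latter contains every one-parameter subgroup, because these are divisible, so it equals $\cG$. The group $\cG'$ is connected and non-trivial, hence infinite. Thus $\kappa=\infty$.

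Let $\nu$ be Haar measure restricted to a small neighborhood of $\id$ and normalized. The center $B$ and the centralizers of non-central elements are proper closed subgroups, so all their cosets are $\nu$-null. Lemma~\ref{lem:code} applies with $\alpha=\beta=0$. It gives $(N,k,k^2/N)$-codes inside the neighborhood for all $k\ge2$ and $N>k^2$. Apply Lemma~\ref{lem:overfit} as in Appendix~\ref{pf:three}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:finite}}\label{pf:finite}

\begin{proof}
The upper bound follows from Theorem~\ref{th:fast}, since $\kappa(\cG)\le1+\log|\cG'|$ and both information terms are at most $\log|\cW|$.

For the counterexample, let $n\to\infty$ with $N=m=n^2$ and $k=\lceil\sqrt n\rceil$. Choose a prime $p\in(N^k,2N^k]$. Let $\cG$ be the affine group of $\mathbb F_p$, with the $(N,k,0)$-code from Appendix~\ref{pf:examples}(b). Then $\log|\cG|=O(\sqrt n\log n)=o(n)$. Use Lemma~\ref{lem:words} with $\theta=1/2$ and $\tau=\sqrt k$, so that $s\to0$.

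Let $\cW$ consist of the subsets of $[N]$ of size at most $n$. Then $\log|\cW|=O(n\log n)=o(m)$. Put $\ell(w,z)=\mathbf 1\{F(z)\notin w\}$, and let $W$ be the set of letters $a$ for which $x_a$ occurs in $E$. Uniformly in $w\in\cW$ and $a\in w$,
\[
u_w(\id)\ge1-\Prob(T=0)-\Prob(T>k)-\frac nN\to1,\qquad u_w(x_a)\le\Prob(T\ge k)\to0.
\]
Each $G_j$ equals $\id$ with probability $1/2$, and otherwise equals $x_a$ for some $a\in W$. By \eqref{eq:onlyE}, $\gen\to1/2$.
\end{proof}

\end{document}
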